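# DENSE SAMPLING AND AN ARCSINE LAW FOR THE KNOWLEDGE GRADIENT WITH GAUSSIAN COVARIANCE ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knowledge-gradient policy on an interval, with a squared exponential covariance function, when the objective need not resemble the prior. The model parameters, including a positive noise variance, may be refitted arbitrarily within fixed compact ranges. The knowledge gradient need only be maximized to within a constant factor. We prove that the sampling decisions are dense for every bounded sequence of observations, and almost surely for every bounded objective observed with sub-Gaussian noise. Weighted by their leverages, the decisions converge to the arcsine distribution. Local averaging of the observations therefore finds the global maximum of every continuous function. If the objective is real analytic and the modeled noise variance does not depend on the decision, the posterior mean converges uniformly, so its maximizer is also consistent. No forced exploration is used.

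**Key words.** Bayesian Global Optimization, Gaussian Process Regression, Knowledge Gradient, Model Misspecification, Logarithmic Potential

**AMS subject classifications.** 62L05 90C26 31A15 42C05

## 1. Introduction

Suppose we want the global maximum of a continuous function that can be observed only through expensive, noisy evaluations. The knowledge-gradient policy fits a Gaussian process and samples where one more observation is expected to raise the maximum of the posterior mean the most. In practice the function is not drawn from the Gaussian process, and the parameters of the process are estimated along the way. We ask whether the policy still finds the maximum.

Scott, Frazier, and Powell [13] use a squared exponential covariance function and show that, under their approximation to the knowledge gradient (KGCP), the posterior variance tends to zero. They assume fixed parameters, exact maximization, bounded differences of the posterior mean, and posterior correlations bounded away from one. They point out that finding the maximum would require further conditions.

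There are two obstacles. First, the model treats the function as analytic, so observations that fill a short subinterval drive the variance to zero everywhere. The model can become certain about a region it has never visited. Second, when the model is wrong, the posterior mean can diverge in such a region and make it look hopeless. Yarotsky [20] showed that, with the same covariance function and no noise, expected improvement can miss the optimum of an infinitely differentiable function on an interval.

We show that on an interval neither obstacle stops the knowledge gradient. Analytic continuation works in both directions: an observation in a neglected region is exponentially informative about comparisons made elsewhere. The knowledge gradient values information wherever it is collected, so it is drawn to that region however low the posterior mean is there.

Our results concern an interval, the squared exponential covariance function, and model parameters in fixed compact ranges, with the modeled noise variance bounded away from zero. In this setting we prove the following.

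1. For every bounded sequence of observations, even one chosen by an adversary, the sampling decisions are dense and the posterior variance vanishes uniformly. The leverage-weighted decisions converge to the arcsine distribution (Theorem 5.5).
2. The same holds almost surely for every bounded function observed with sub-Gaussian noise. For every continuous function, local averaging then finds the global maximum (Corollary 5.6).
3. If the function is real analytic on the interval and the modeled noise variance is constant in the decision, the posterior mean converges uniformly almost surely (Theorem 5.7).

The results cover the exact knowledge gradient, its maximization to within a constant factor, and a variant of KGCP with two added alternatives. They do not cover KGCP in its original form.

Section 2 discusses earlier work, and Section 3 sets out the model and the policies. Section 4 shows that the knowledge gradient samples where a logarithmic potential is largest. Section 5 contains the convergence theorems, and Section 6 concludes. The longer estimates are in the Appendix.

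## 2. Literature Review

Frazier, Powell, and Dayanik [3] prove consistency of the knowledge gradient for finitely many correlated alternatives. On continuous domains, Bect, Bachoc, and Ginsbourger [1] and Toscano-Palmerin and Frazier [16] prove consistency when the objective is drawn from the prior. For the squared exponential prior, such results concern only entire functions, and they say nothing about any particular one. Takeno [15] gives a recent account of the theory of one-step lookahead methods. Ungredda, Pearce, and Branke [17] compute the knowledge gradient over an optimized finite set containing the maximizer of the posterior mean. The variant of KGCP in Section 3.3 is an instance of their idea.

More is known about expected improvement [5] without noise. Locatelli [7] proves convergence for the one-dimensional Wiener model. Vazquez and Bect [18] prove density for objectives in the reproducing kernel Hilbert space. They require that the variance vanish only on the closure of the design, which fails for the squared exponential covariance [19]. Bull [2] gives rates in that space and shows that estimating the parameters can destroy convergence. Besides the counterexample in [20], Yarotsky [21] proves convergence with the squared exponential covariance for functions analytic on a sufficiently large complex domain. We know of no earlier theorem that gives dense sampling for all continuous objectives with this covariance and no forced exploration.

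Our tools come from approximation theory. Points placed successively at the maximum of their own node polynomial have the arcsine limit, as shown by Leja [6] (see [12]). Interpolation at such points converges for analytic functions. Platte and Driscoll [10] apply potential theory to Gaussian interpolation. The comparison between leverages and zeros of orthogonal polynomials follows Simon [14]. Leja's argument does not apply directly here, because the policy can repeat a point arbitrarily often and old observations lose their influence. We use a local argument in its place.

## 3. The Model

We wish to maximize a function $f$ on $\mathcal X=[-1,1]$; any compact interval can be rescaled to this one. At iteration $n=0,1,\dots$ we choose $x_n\in\mathcal X$ and observe $y_n$. Until Corollary 5.6, the $y_n$ are just real numbers and all statements are deterministic. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$.

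### 3.1. Covariance Structure

At iteration $n$ the model has constant prior mean $a_n$, covariance $\beta_n\exp(-\alpha_n(x-x')^2)$, and a continuous noise variance $\lambda_n(x)$.

**ASSUMPTION 3.1.** *There is $\Theta\ge1$ such that $\alpha_n,\beta_n,\lambda_n(x)\in[1/\Theta,\Theta]$ and $|a_n|\le\Theta$ for all $n$ and $x$.*

The parameters may otherwise depend on the data in any way, for example through maximum likelihood over a box. We drop their subscripts when the iteration is clear. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\Theta$ and on the number $\kappa$ in Definition 3.2.

Expanding $e^{2\alpha xx'}$ shows that the reproducing kernel Hilbert space $H$ consists of the functions $h(x)=e^{-\alpha x^2}F(x)$, with $F(x)=\sum_jF_jx^j$, for which

$$\|h\|_H^2=\frac{\|F\|^2}{\beta}<\infty,\qquad \|F\|^2=\sum_jF_j^2b_j^2,\qquad b_j=\sqrt{\frac{j!}{(2\alpha)^j}}.$$

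Such an $h$ is entire. By the Cauchy–Schwarz inequality, $h$, $h'$ and $h''$ are bounded by $C\|h\|_H$ on the disc $|z|\le3$.

### 3.2. Updating Equations

Let $\mu_n$ and $\Sigma_n$ be the posterior mean and covariance computed from $(x_i,y_i)_{i<n}$ with the current parameters. We use the variational form of the regression equations (see [9]). The function $\mu_n-a$ minimizes $\|h\|_H^2+\sum_{i<n}(y_i-a-h(x_i))^2/\lambda(x_i)$ over $H$. The covariance $\Sigma_n$ is the reproducing kernel of $H$ for the inner product

$$\langle h,\tilde h\rangle_n=\langle h,\tilde h\rangle_H+\sum_{i<n}\frac{h(x_i)\tilde h(x_i)}{\lambda(x_i)}.$$

It follows that

$$\mu_n(x)=a+\sum_{i<n}\frac{\Sigma_n(x,x_i)(y_i-a)}{\lambda(x_i)}.\tag{3.1}$$

For $u\ne v$ in $\mathcal X$, we call $g=\Sigma_n(u,\cdot)-\Sigma_n(v,\cdot)$ a *comparison function*. It is nonzero and satisfies

$$\langle g,h\rangle_n=h(u)-h(v)\quad(h\in H),\qquad \|g\|_n^2=g(u)-g(v)\le2\|g\|_\infty.\tag{3.2}$$

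To measure the influence of each observation, fix reference parameters $\alpha^\circ,\beta^\circ,\lambda^\circ$ in the ranges of Assumption 3.1. If the model is never refitted, these can be its own parameters. We mark the corresponding quantities by $\circ$. Put $w(x)=\beta^\circ e^{-2\alpha^\circ x^2}/\lambda^\circ(x)$, so that $c\le w\le C$, and let $|F|_n^2=\sum_{i<n}w(x_i)F(x_i)^2$.

The *leverage* of observation $i$ is the coefficient of $y_i$ in the fitted value at $x_i$:

$$\ell_{i,n}=\frac{\Sigma_n^\circ(x_i,x_i)}{\lambda^\circ(x_i)}=\sup_{F\ne0}\frac{w(x_i)F(x_i)^2}{\|F\|_\circ^2+|F|_n^2}.\tag{3.3}$$

It is at most one and is nonincreasing in $n$. Let $L_n=\sum_{i<n}\ell_{i,n}\delta_{x_i}$. Its mass $d_n$ is the usual number of effective degrees of freedom. It equals $\sum_k\theta_k/(1+\theta_k)$, where the $\theta_k$ are the eigenvalues of the prior covariance matrix of the design, scaled by the noise. By eigenvalue interlacing, $d_n$ is nondecreasing.

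### 3.3. The Knowledge-Gradient Policy

Let $Z$ be standard normal and $\tilde\sigma_n(u,x)=\Sigma_n(u,x)/\sqrt{\lambda(x)+\Sigma_n(x,x)}$. The knowledge gradient [3, 13] is

$$\nu_n(x)=\mathbb E\max_{u\in\mathcal X}\big(\mu_n(u)+\tilde\sigma_n(u,x)Z\big)-\max_{u\in\mathcal X}\mu_n(u).$$

Let $\hat x_n$ maximize $\mu_n$, and define

$$\Delta_n(u)=\mu_n(\hat x_n)-\mu_n(u),\qquad s_n(u,x)=|\tilde\sigma_n(u,x)-\tilde\sigma_n(\hat x_n,x)|,\qquad \psi(\Delta,s)=\mathbb E(sZ-\Delta)^+.$$

The function $\psi$ is homogeneous of degree one, nonincreasing in $\Delta\ge0$, and strictly increasing in $s\ge0$. Keeping only the alternatives $u$ and $\hat x_n$ gives $\nu_n(x)\ge\psi(\Delta_n(u),s_n(u,x))$.

**DEFINITION 3.2.** *The decisions follow a knowledge-gradient policy if there are $\kappa\in(0,1]$ and $n_0\ge1$ such that*

$$\nu_n(x_n)\ge\kappa\max_{u,x\in\mathcal X}\psi(\Delta_n(u),s_n(u,x))\qquad\text{for all }n\ge n_0.\tag{3.4}$$

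The first $n_0$ decisions are arbitrary. Any policy with $\nu_n(x_n)\ge\kappa\max_x\nu_n(x)$ satisfies (3.4).

So does the following variant of KGCP. Where KGCP restricts both maxima in $\nu_n(x)$ to $\{x_0,\dots,x_{n-1},x\}$, add $\hat x_n$ and one free point $u$ to this set, and maximize over $(x,u)$. The resulting criterion lies between $\psi(\Delta_n(u),s_n(u,x))$ and $\nu_n(x)$, which gives (3.4). It can be evaluated by the algorithm in [3].

## 4. Where the Knowledge Gradient Samples

From now on Assumption 3.1 holds and the decisions follow a knowledge-gradient policy. We first show that each decision nearly maximizes a comparison function. We then show that, on an exponential scale, every comparison function has the shape of one polynomial determined by the design.

### 4.1. Reduction to Two Alternatives

**PROPOSITION 4.1.** *For each $n\ge n_0$ there is $u_n\ne\hat x_n$ such that $g_n=\Sigma_n(u_n,\cdot)-\Sigma_n(\hat x_n,\cdot)$ and $G_n=\|g_n\|_\infty$ satisfy:*

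*(a) $|g_n(x_n)|\ge cG_n$;*

*(b) if $\Delta_n(u)\le\Delta_n(u_n)+G_n$, then $\|\Sigma_n(u,\cdot)-\Sigma_n(\hat x_n,\cdot)\|_\infty\le CG_n$;*

*(c) $\psi(\Delta_n(u),s_n(u,x))\le CG_n$ for all $u$ and $x$.*

Proof: We have $\nu_n(x_n)=\mathbb E\varphi(Z)$, where

$$\varphi(z)=\max_u\big[z(\tilde\sigma_n(u,x_n)-\tilde\sigma_n(\hat x_n,x_n))-\Delta_n(u)\big]\ge0.$$

Let $u_n$ maximize $\psi(\Delta_n(u),2s_n(u,x_n))$ over $u$, and call the maximum $\Psi$. If $u$ attains $\varphi(z)$ and $s=s_n(u,x_n)$, then both $\Delta_n(u)$ and $\varphi(z)$ are at most $|z|s$. Hence $\Psi\ge s\,\psi(|z|,2)$, and so $\varphi(z)\le\Psi|z|/\psi(|z|,2)$. Since $\psi(|z|,2)\ge\mathbb P(2Z>|z|+1)\ge ce^{-z^2/4}$, we obtain $\nu_n(x_n)\le C\Psi$.

For $t\ge1$ we have $t\psi(\Delta,s)\le\psi(\Delta,ts)$. Thus (3.4) gives a constant $A$ such that

$$\psi(\Delta_n(u),s_n(u,x))\le\psi(\Delta_n(u_n),As_n(u_n,x_n))\qquad\text{for all }u,x.\tag{4.1}$$

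The left side is positive for some $u$ and $x$, so $u_n\ne\hat x_n$. The denominator of $\tilde\sigma_n$ lies between $c$ and $C$. Taking $u=u_n$ in (4.1) therefore gives (a). Also $As_n(u_n,x_n)\le A'G_n$ for a constant $A'\ge1$, which gives (c).

For (b), note that $\psi(\Delta+1,4)>\psi(\Delta,1)$ for all $\Delta\ge0$. When $\Delta\ge1$, this follows by integrating $\mathbb P(4Z>t+1)>\mathbb P(Z>t)$ over $t>\Delta$. When $\Delta\le1$, it follows from $\psi(2,4)>0.7>\psi(0,1)$. After scaling by $A'G_n$, this inequality and (4.1) force $s_n(u,x)\le4A'G_n$ for every $u$ as in (b) and every $x$. □

### 4.2. The Degree of a Design

Let $p_k$ be a monic polynomial of degree $k$ minimizing $|p_k|_n$, and let $\gamma_k=|p_k|_n$. Then $\gamma_k$ is nondecreasing in $n$. It is nonincreasing in $k$ because $|x|\le1$ on $\mathcal X$. Define the *degree*

$$K_n(\alpha)=\min\{k\ge1:\gamma_k\le b_k\}.$$

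This is the first degree at which the prior outweighs the data. It is nondecreasing in both $n$ and $\alpha$. We write $K=K_n(\alpha_n)$ and $\bar K_n=K_n(\Theta)$.

The degree is at most the number of distinct design points. Thus $p_0,\dots,p_K$ are the orthogonal polynomials for $|\cdot|_n$, and their zeros are simple and lie in $\mathcal X$. Let $\zeta_n$ be the uniform distribution on the zeros of $p_K$.

If some $\gamma_k$ stays bounded as $n\to\infty$, then $\bar K_n$ is bounded. Otherwise $K_n(\alpha)\to\infty$ uniformly for $\alpha\in[1/\Theta,\Theta]$. The next three lemmas hold for arbitrary designs.

**LEMMA 4.2.** *Let $g=e^{-\alpha x^2}\Gamma$ be the comparison function for $u,v$. Put $q(x)=(x-u)(x-v)$ and $T^2=\sum_j(j+1)^2\Gamma_j^2b_j^2$. Then:*

*(a) $\|g\|_H+\|qg\|_n\le CT$, and $|\langle g,Pg\rangle_H|\le C\|P\|_\infty T^2$ for every polynomial $P$ of degree at most 4;*

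*(b) $|\Gamma_j|b_j\ge cK^{-3/2}T$ for some $j\le K+C\sqrt K$;*

*(c) $T\le(2K)^{CK}\|g\|_\infty$.*

Proof: See Appendix 7.2.

**LEMMA 4.3.** *Let $K\ge2$ and $h=e^{-\alpha x^2}F\in H$. For complex $z\notin\mathcal X$ with $|z|\le R$,*

$$|F(z)|\le e^{C_R\sqrt K}\,\frac{|p_K(z)|}{b_K\operatorname{dist}(z,\mathcal X)}\,\|h\|_n.$$

Proof: See Appendix 7.3.

**LEMMA 4.4.** *If $\bar K_n\to\infty$, then $d_n/K_n(\alpha)\to1$ uniformly for $\alpha\in[1/\Theta,\Theta]$, and $L_n/d_n-\zeta_n\to0$ weakly.*

Proof: See Appendix 7.4.

### 4.3. Maximizing a Logarithmic Potential

For a probability measure $\xi$ on $\mathcal X$, let $U^\xi(z)=\int\log|z-x|\,d\xi(x)$.

We use the following compactness theorem [4, Theorem 4.1.9]. Let $\varphi_n$ be subharmonic on $\mathbb C$ and locally uniformly bounded above. Then either $\varphi_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $\varphi$. Along that subsequence, $\limsup\max_E\varphi_n\le\max_E\varphi$ for each compact set $E$.

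**PROPOSITION 4.5.** *Suppose $\bar K_n\to\infty$. If $L_n/d_n\to\xi$ weakly and $x_n\to x^*$ along a subsequence, then $U^\xi(x)\le U^\xi(x^*)$ for every $x\in\mathcal X$.*

Proof: Apply Lemma 4.2 to $g_n$, and put $\varphi_n=K^{-1}\log|b_K\Gamma/T|$. By Lemma 4.4, $\zeta_n\to\xi$. Lemma 4.3 with $h=qg_n$ therefore gives

$$\varphi_n\le K^{-1}\log|p_K|+o(1)=U^\xi+o(1)$$

locally uniformly off $\mathcal X$. By the maximum principle, the $\varphi_n$ are locally uniformly bounded above on $\mathbb C$.

Fix $R\ge2$ and take $j$ from Lemma 4.2(b). If $j\ge K$, then $R^{j-K}b_K/b_j\ge(2K)^{-C\sqrt K}$. If $j<K$, the same quantity equals $\prod_{k=j+1}^K\sqrt{k/(2\alpha R^2)}\ge c_R$. Cauchy's estimate $\max_{|z|=R}|\Gamma|\ge|\Gamma_j|R^j$ now gives

$$\max_{|z|=R}\varphi_n\ge\log R-o(1).$$

A further subsequence thus has a subharmonic limit $\varphi$, with $\varphi\le U^\xi$ off $\mathcal X$ and $\max_{|z|=R}\varphi\ge\log R$ for all $R\ge2$.

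The function $U^\xi-\varphi$ is nonnegative and superharmonic on $\mathbb C\setminus\mathcal X$. Its lower limit at infinity is zero, because $U^\xi(z)\le\log(|z|+1)$. An isolated singularity of a superharmonic function that is bounded below is removable [11, Section 3.6], so the function attains its minimum at infinity. By the minimum principle it vanishes. Subharmonic functions that agree almost everywhere are equal, so $\varphi=U^\xi$ on $\mathbb C$.

Let $M>\varphi(x^*)$. Upper semicontinuity and the compactness theorem give $\limsup\varphi_n(x_n)<M$. By Proposition 4.1(a), $\varphi_n\le M$ on all of $\mathcal X$ for large $n$.

Let $\chi$ be continuous on $|z|\le2$, zero on $\mathcal X$, one on $|z|=2$, and harmonic elsewhere. The maximum principle gives $\varphi_n\le M+C_M\chi$ on this disc. Passing to the limit and using the sub-mean inequality, we get $\varphi\le M$ on $\mathcal X$. □

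## 5. Convergence

Proposition 4.5 places no condition on the observations, but it requires the degree to diverge. We first prove that it does, and then identify the limit of the design.

Divide $\mathcal X$ by repeated bisection into $2^j$ disjoint *cells of generation $j$*, each of length $2^{1-j}$. Let $N_n(I)$ be the number of $i<n$ with $x_i\in I$. Our only condition on the observations is the following.

**ASSUMPTION 5.1.** *There is $C_y<\infty$ such that, for all $n$, all $j\ge0$ and all cells $I$ of generation $j$,*

$$\sum_{i<n,\ x_i\in I}y_i^2\le C_y\,(N_n(I)+j+1).$$

Every bounded sequence satisfies this assumption. From here on, constants may also depend on $C_y$ and $n_0$. Let $\rho(x)=1-|x|$ be the distance to the nearer endpoint, and put $D_n=\sum_{i<n}\rho(x_i)$.

The next lemma says that, unless the degree grows, samples can pile up only at the endpoints.

**LEMMA 5.2.** *There is a constant $C_1$ for which $B_n=(2\bar K_n)^{C_1\bar K_n}$ has the following property. Let $n_0\le t\le n$, let $I\ni x_t$ be an interval of length at most $1/B_n$, and let $N=N_t(I)\ge1$. Then $G_t\le C/N$. If also $N\ge B_n(1+\|\mu_t''\|_\infty)$, then*

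$$\sum_{i<t,\ x_i\in I}\rho(x_i)\le B_n.$$

Proof: See Appendix 7.5.

**LEMMA 5.3.** *Suppose Assumption 5.1 holds, and fix $n$ and $j\ge2$. Let $D$ be the sum of $\rho(x_i)$ over those $i<n$ for which $x_i$ lies in one of the two end cells of generation $j$. Let $N'$ be the number of other $i<n$. Then, for all $t\le n$,*

$$\|\mu_t\|_\infty+\|\mu_t''\|_\infty\le C\sqrt j\,\big(2^{j/2}+\sqrt{N'}+D\big).$$

Proof: See Appendix 7.6.

**PROPOSITION 5.4.** *Under Assumption 5.1, $D_n\le CB_n^8$ and $\bar K_n\to\infty$.*

Proof: Take the least $j$ with $2^j\ge C_2B_n^2$, where $C_2$ is a large constant. In the notation of Lemma 5.3, put $Q=\max(4^j,\sqrt{N'},D)$. Then $\|\mu_t\|_\infty+\|\mu_t''\|_\infty\le C\sqrt j\,Q$ for $t\le n$.

Suppose $Q>4^j$. Then some cell $I$ of generation $j$ contains at least $2^{j-2}Q$ of the first $n$ decisions, and their values of $\rho$ sum to at least $Q/2$. If $Q=D$, one of the end cells has these properties. If $Q=\sqrt{N'}$, some other cell contains at least $Q^2/2^j\ge2^jQ$ decisions, each with $\rho\ge2^{1-j}$.

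Let $t<n$ be the last time at which $x_t\in I$. For large $C_2$, all hypotheses of Lemma 5.2 hold at time $t$. The lemma gives $Q/2\le B_n+1$, a contradiction. Hence $Q=4^j$, and

$$D_n\le N'+D\le CB_n^8,\qquad \|\mu_n\|_\infty\le CB_n^5.$$

Now suppose $\bar K_n$ is bounded. Then $B_n$, $D_n$ and $\|\mu_n\|_\infty$ are bounded. So is $\|h\|_n$ for $h(x)=(1-x^2)e^{-\alpha x^2}$. Since $h(0)-h(1)=1$, some $u\in\{0,1\}$ has $|h(u)-h(\hat x_n)|\ge1/2$. By (3.2), the supremum norm of the comparison function for $u,\hat x_n$ is bounded away from zero. As $\Delta_n(u)$ is bounded, Proposition 4.1(c) gives $\inf_nG_n>0$.

But some interval of length $1/\sup_nB_n$ is sampled infinitely often. By Lemma 5.2, $G_t\to0$ along those visits. This is a contradiction. □

Let $\omega$ be the arcsine distribution, with density $1/(\pi\sqrt{1-x^2})$. Its potential is continuous and is constant on $\mathcal X$. It is given by $U^\omega(z)=\log|z+\sqrt{z^2-1}|-\log2$, with the branch for which the modulus is at least one [12].

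**THEOREM 5.5.** *Under any knowledge-gradient policy, if Assumptions 3.1 and 5.1 hold, then $d_n\to\infty$ and*

$$L_n/d_n\to\omega\quad\text{weakly}.$$

*In particular, every subinterval of positive length is sampled infinitely often. Moreover,*

$$\sigma_n:=\max_{x\in\mathcal X}\sqrt{\Sigma_n(x,x)}\le\frac{e^{o(K)}}{2^Kb_K}\to0.\tag{5.1}$$

Proof: Proposition 5.4 and Lemma 4.4 give $d_n\to\infty$. Let $\mathcal L$ be the set of weak limit points of $L_n/d_n$.

*Step 1: the last visit to an interval.* Let $L_{n_k}/d_{n_k}\to\xi$, and let $I$ be a relatively open interval of $\mathcal X$ with $\xi(I)>0$. Then $I$ is sampled infinitely often. Let $t_k<n_k$ be the last time at which it is sampled, so that $t_k\to\infty$. Leverages do not increase and are at most one. Hence

$$L_{n_k}\le L_{t_k}+\delta_{x_{t_k}}\ \text{ on }I,\qquad d_{n_k}\ge d_{t_k}.$$

Passing to a subsequence, we obtain $\xi'\in\mathcal L$ with $\xi'\ge\xi$ as measures on $I$, and a limit $x^*\in\bar I$ of the $x_{t_k}$. By Proposition 4.5, $x^*$ maximizes $U^{\xi'}$ on $\mathcal X$.

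The function $V=U^{\xi'}-U^\omega$ is upper semicontinuous. It is harmonic off $\mathcal X$, including at infinity. The maximum principle gives

$$V(z)\le V(x^*)\qquad\text{for all }z\in\mathbb C.\tag{5.2}$$

*Step 2: every limit has a density.* Take $I=(x^\circ-r,x^\circ+r)\cap\mathcal X$ with $\xi(I)>0$, and put $z=x^*+2ir$ in (5.2). This gives

$$\frac{\log2}{2}\,\xi(I)\le\frac12\int\log\Big(1+\frac{4r^2}{(x-x^*)^2}\Big)d\xi'(x)\le U^\omega(x^*+2ir)-U^\omega(x^*).$$

As $r\to0$, the right side tends to zero uniformly in $x^\circ$. It is $O(r)$ uniformly for $x^\circ$ in compact subsets of $(-1,1)$. Thus every member of $\mathcal L$ has no atoms and has a locally bounded density on $(-1,1)$.

*Step 3: the density is at most that of $\omega$.* Let $\phi(s)=\sqrt{(1-s)/s}$ on $(0,1)$, and $\phi=0$ elsewhere. For real $b$,

$$\int_0^\infty\log|1+b/y^2|\,dy=\pi\sqrt{\max(b,0)}.$$

Apply this with $b=1/s-1$ and with $b=-1$, and subtract. For real $s\neq0$ we obtain

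$$\int_0^\infty\log\Big|1-\frac1{s(1-y^2)}\Big|\,dy=\pi\phi(s).\tag{5.3}$$

By scaling, the integral of the absolute value of the integrand is at most $C(1+|s|^{-1/2})$.

Let $W$ be the density of $\xi-\omega$. Suppose $W(x^\circ)>0$ at a Lebesgue point $x^\circ\in(-1,1)$. Apply Step 1 to $I=(x^\circ-r,x^\circ+r)$ for small $r$. Choose $r'\in\{r,-r\}$ so that the open segment from $x^*$ to $x^*+r'$ lies in $I$.

Put $z=x^*+r'/(1-y^2)$ in (5.2) and integrate over $y>0$. Fubini's theorem applies because $\xi'$ and $\omega$ have bounded densities near $x^*$. Using (5.3), and then $\xi'\ge\xi$ on $I$, we get

$$0\ge\frac1r\int\phi\Big(\frac{x-x^*}{r'}\Big)d(\xi'-\omega)(x)\ge\frac1r\int\phi\Big(\frac{x-x^*}{r'}\Big)W(x)\,dx.$$

By Hölder's inequality, the last expression differs from $W(x^\circ)\int\phi$ by at most

$$\|\phi\|_{L^{3/2}}\Big(\frac1r\int_I|W(x)-W(x^\circ)|^3dx\Big)^{1/3}.$$

This tends to zero with $r$, since $W$ is bounded near the Lebesgue point $x^\circ$. We have contradicted $W(x^\circ)>0$.

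Hence $\xi\le\omega$. Both are probability measures, so $\mathcal L=\{\omega\}$. An interval that is sampled finitely often has bounded $L_n$-mass, so it cannot have positive length.

*Step 4: the variance.* For $\tau>1$, let $E_\tau$ be the ellipse $|z+\sqrt{z^2-1}|=\tau$. Lemma 4.4 gives $\zeta_n\to\omega$, so

$$|p_K(z)|=(\tau/2)^Ke^{o(K)}\quad\text{uniformly on }E_\tau.\tag{5.4}$$

Apply Lemma 4.3 on $E_\tau$, use the maximum principle, and let $\tau\downarrow1$. Since $\sqrt{\Sigma_n(x,x)}=\sup\{h(x):\|h\|_n\le1\}$, this gives (5.1). □

We now turn to noisy observations. Suppose

$$y_n=f(x_n)+\varepsilon_n,\qquad \mathbb E[e^{s\varepsilon_n}\mid\mathcal F_n]\le e^{s^2v_0/2}\quad(s\in\mathbb R),\tag{5.5}$$

where $v_0>0$, $(\mathcal F_n)$ is a filtration, $x_n$ is $\mathcal F_n$-measurable and $\varepsilon_n$ is $\mathcal F_{n+1}$-measurable. This includes normal noise of bounded variance and exact observations. The constant $v_0$ need not be related to $\lambda_n$.

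Let $j_n$ be the largest $j$ for which every cell of generation $j$ contains at least $2^j$ of the first $n$ decisions. Let $\bar x_n$ be the midpoint of a cell of generation $j_n$ with the largest average observation.

**COROLLARY 5.6.** *Consider any knowledge-gradient policy under Assumption 3.1 and (5.5). If $f$ is bounded and measurable, the conclusions of Theorem 5.5 hold almost surely. If $f$ is continuous, then $f(\bar x_n)\to\max f$ almost surely.*

Proof: Condition (5.5) implies $\mathbb E[e^{\varepsilon_n^2/(4v_0)}\mid\mathcal F_n]\le\sqrt2$. For each cell $I$, the process

$$\exp\sum_{i<n,\ x_i\in I}\Big(\frac{\varepsilon_i^2}{4v_0}-1\Big)$$

is therefore a supermartingale. The probability that it ever exceeds $e^{M+2j}$ is at most $e^{-M-2j}$. Sum over the cells of all generations $j$, and let $M\to\infty$. It follows that $(\varepsilon_n)$, and hence $(y_n)$, satisfies Assumption 5.1 almost surely.

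The sum of the first $N$ noise terms in a given cell exceeds $b$ in absolute value with probability at most $2e^{-b^2/(2v_0N)}$. By a union bound, almost surely there is $C$ such that

$$\Big|\sum_{i<n,\ x_i\in I}\varepsilon_i\Big|\le C\sqrt{N_n(I)\,\big(j+\log(N_n(I)+2)\big)}\tag{5.6}$$

for all $n$, all $j$ and all cells $I$ of generation $j$. Theorem 5.5 gives $j_n\to\infty$. By (5.6) and uniform continuity, the cell averages of generation $j_n$ converge uniformly to $f$. □

The implementation decision in [13] is $\hat x_n$, the maximizer of the posterior mean. We show that it is consistent for every analytic objective. The objective need not belong to $H$, and its complex singularities may be arbitrarily close to the interval.

**THEOREM 5.7.** *Consider any knowledge-gradient policy under Assumption 3.1 and (5.5), with each $\lambda_n$ constant in $x$. If $f$ is real analytic on $[-1,1]$, then almost surely $\|\mu_n-f\|_\infty\to0$ and $f(\hat x_n)\to\max f$.*

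Proof: Choose $\tau>1$ so that $f$ is analytic on and inside $E_\tau$. Let $F=e^{\alpha x^2}(f-a)$, and let $P$ be the polynomial of degree less than $K$ that interpolates $F$ at the zeros of $p_K$. Hermite's formula and (5.4) give, for $x\in\mathcal X$,

$$|F(x)-P(x)|=\Big|\frac{p_K(x)}{2\pi i}\oint_{E_\tau}\frac{F(z)\,dz}{p_K(z)(z-x)}\Big|\le|p_K(x)|\,(2/\tau)^Ke^{o(K)}.$$

Thus $|F-P|_n\le b_K(2/\tau)^Ke^{o(K)}$. Using (5.4) on ellipses that shrink to $\mathcal X$, we also get $\|F-P\|_\infty\le\tau^{-K}e^{o(K)}$.

The $k$th Chebyshev coefficient of $F$ is $O(\tau^{-k})$, so that of $P$ is at most $\tau^{-k}e^{o(K)}$ for $k<K$. By (7.2), the $k$th Chebyshev polynomial has norm at most $2^kb_ke^{C\sqrt k}$. The sequence $(2/\tau)^kb_k$ is increasing beyond a fixed index. Hence $\|P\|\le b_K(2/\tau)^Ke^{o(K)}$.

Put $h=e^{-\alpha x^2}P$. By (3.1) and the reproducing property,

$$\mu_n(x)-a-h(x)=-\langle\Sigma_n(x,\cdot),h\rangle_H+\frac1\lambda\sum_{i<n}\Sigma_n(x,x_i)(f-a-h)(x_i)+\frac1\lambda\sum_{i<n}\Sigma_n(x,x_i)\varepsilon_i.$$

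By (5.1), the first two terms are at most $C\sigma_n(\|P\|+|F-P|_n)\le\tau^{-K}e^{o(K)}$ in absolute value. Appendix 7.7 shows that the last term tends to zero uniformly in $x$, almost surely. Finally, $\|a+h-f\|_\infty\to0$ and $\max f-f(\hat x_n)\le2\|\mu_n-f\|_\infty$. □

## 6. Conclusion and Future Work

On an interval, with a squared exponential covariance function and parameters in fixed compact ranges, no bounded sequence of observations can keep the knowledge gradient out of a subinterval. The observations affect how often each decision is repeated, but the limiting distribution of leverage is always the arcsine law. This is enough to find the maximum of any continuous function by local averaging. When the modeled noise variance is constant in the decision, the posterior mean finds the maximum of any analytic function.

We have not proved a rate in the number of observations. We also do not know whether $\hat x_n$ is consistent for nonanalytic objectives. Our proof does not apply to the original KGCP criterion, which ties the new alternative to the measurement and need not satisfy (3.4).

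The main open problem is the extension to several dimensions. Proposition 4.1 remains valid there, but comparison functions no longer share the shape of a single orthogonal polynomial.

## 7. Appendix

### 7.1. Elementary Estimates

For $0\le r\le j$, the definition of $b_j$ gives

$$\binom jr\frac{b_{j-r}}{b_j}\le\frac{(2\alpha j)^{r/2}}{r!}.\tag{7.1}$$

If $P$ is monic of degree $k$ with zeros in $\mathcal X$, its coefficient of $x^{k-r}$ is at most $\binom kr$ in absolute value. Summing (7.1) gives

$$\|P\|\le b_ke^{C\sqrt k}.\tag{7.2}$$

The divided difference of $x^{k+r}$ at nodes $z_0,\dots,z_k$ of modulus at most $R$ is bounded by $\binom{k+r}rR^r$. Use (7.1), the bound $|F_j|\le\|F\|/b_j$, and $(k+r)^{r/2}\le(2k)^{r/2}+(2r)^{r/2}$. For $k\ge1$ we get

$$|F[z_0,\dots,z_k]|\le\frac{\|F\|}{b_k}\sum_{r\ge0}\frac{(CR\sqrt{k+r})^r}{r!}\le\frac{\|F\|}{b_k}e^{C_R\sqrt k}.\tag{7.3}$$

### 7.2. Proof of Lemma 4.2

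The function $\Gamma$ is a finite sum of exponentials. Thus $T<\infty$, and $Pg\in H$ for every polynomial $P$.

(a) For $k\le4$ we have $b_{j+k}\le C(j+1)^{k/2}b_j$. This and the Cauchy–Schwarz inequality give $\|g\|_H+\|qg\|_H\le CT$ and the bound on $\langle g,Pg\rangle_H$. Taking $h=q^2g$ in (3.2) gives

$$\sum_{i<n}\frac{q(x_i)^2g(x_i)^2}{\lambda(x_i)}=-\langle g,q^2g\rangle_H\le CT^2.$$

(b) Let $m=K+2$. For $j\ge m$, Newton interpolation at the zeros of $qp_K$ gives $x^j=P_j+qp_KS_j$ for polynomials $P_j$ and $S_j$. The bound on divided differences of monomials and (7.2) show that

$$\|S_j\|_\infty\le\binom jm,\qquad \|P_j\|\le\sum_{k<m}\binom jkb_ke^{C\sqrt k}.$$

Write $\langle\cdot,\cdot\rangle$ for the inner product of $\|\cdot\|$. Since $qp_KS_j$ vanishes at $u$ and $v$, (3.2) and (a) give

$$|\langle\Gamma,qp_KS_j\rangle|\le C|qg|_n\,\gamma_K\binom jm\le CTb_m\binom jm.$$

Now $\Gamma_jb_j^2=\langle\Gamma,x^j\rangle$. Use (7.1) and the inequality $\sum_{r\ge s}b^r/r!\le e^{eb-s}$ to obtain

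$$|\Gamma_j|b_j\le CTe^{C\sqrt m}\sum_{r\ge j-m}\frac{(C\sqrt j)^r}{r!}\le Te^{C\sqrt j-(j-K)}.$$

Take $J=K+\lceil C'\sqrt K\rceil$ with $C'$ large. For $j=K+r>J$ we have $C\sqrt j\le r/4$ and $K\le r^2$. The terms with $j>J$ thus contribute at most

$$T^2\sum_{r\ge C'}(r^2+r+1)^2e^{-3r/2}\le T^2/2$$

to $T^2$. Therefore $T^2\le2(J+1)^3\max_{j\le J}\Gamma_j^2b_j^2$.

(c) Let $P$ be the Taylor polynomial of $\Gamma$ of degree $k=C''K\ge J$, where $C''$ is a large integer. Then $\|\Gamma-P\|_\infty\le TC^k/\sqrt{k!}$. By Bernstein's growth bound [8], $|P|\le3^k\|P\|_\infty$ on the unit disc, and the same bound holds for its coefficients. With $j$ from (b),

$$(2K)^{-CK}T\le|\Gamma_j|\le3^k\|\Gamma\|_\infty+T(3C)^k/\sqrt{k!}.$$

For large $C''$, the last term is at most half of the left side. Since $\|\Gamma\|_\infty\le C\|g\|_\infty$, this proves (c). □

### 7.3. Proof of Lemma 4.3

Let $z_1,\dots,z_K$ be the zeros of $p_K$. Write

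$$F(z)=P(z)+p_K(z)F[z_1,\dots,z_K,z],\qquad\deg P<K.$$

By (7.3), the second term satisfies the required bound. Since $\gamma_K\le b_K$, (7.3) also gives $|P|_n\le e^{C\sqrt K}\|h\|_n$.

Gaussian quadrature provides weights $w_k>0$ such that $|Q|_n^2=\sum_kw_kQ(z_k)^2$ whenever $\deg Q<K$. The coefficient of $x^{K-1}$ in $Q$ is $\sum_kQ(z_k)/p_K'(z_k)$. This linear functional has norm $1/\gamma_{K-1}$, so $\sum_kw_k^{-1}p_K'(z_k)^{-2}=\gamma_{K-1}^{-2}$. Lagrange's formula and the Cauchy–Schwarz inequality give

$$|P(z)|=\Big|p_K(z)\sum_k\frac{P(z_k)}{p_K'(z_k)(z-z_k)}\Big|\le\frac{|p_K(z)|\,|P|_n}{\gamma_{K-1}\operatorname{dist}(z,\mathcal X)}.$$

Finally, $\gamma_{K-1}>b_{K-1}\ge cb_K/\sqrt K$ by the minimality of $K$. □

### 7.4. Proof of Lemma 4.4

Let $K=K_n(\alpha)$; all estimates are uniform in $\alpha$. Fix $\epsilon\in(0,1/2)$ and put $s=\lceil\epsilon K\rceil$. For $m\le K$, define the measure

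$$\Lambda_m=\sum_{i<n}w(x_i)\sum_{k<m}\frac{p_k(x_i)^2}{\gamma_k^2}\,\delta_{x_i}.$$

It has mass $m$ and increases with $m$.

Suppose $\deg P<K-s$. The coefficients of $P$ in the basis $(p_k)$ are at most $|P|_n/\gamma_{K-1}\le|P|_n/b_{K-1}$. By (7.2),

$$\|P\|_\circ\le C^K\sqrt{(K-s)!/K!}\;|P|_n=o(1)|P|_n.$$

Restricting (3.3) to these polynomials gives $L_n\ge(1-o(1))\Lambda_{K-s}$.

Next suppose $\|F\|_\circ^2+|F|_n^2\le1$, and let $P$ interpolate $F$ at the zeros of $x^sp_K$. By (7.3), $|F-P|\le\eta|p_K|$ on $\mathcal X$, where $\eta=e^{C\sqrt K}/b^\circ_{K+s}$. Here $\eta\gamma_K\le C^KK^{-s/2}=o(1)$, so $|P|_n\le1+o(1)$.

Let $\ell_i'$ be the diagonal entries of the orthogonal projection onto the vectors $(\sqrt{w(x_i)}P(x_i))_{i<n}$ with $\deg P<K+s$. Their sum is at most $K+s$, and

$$\sqrt{\ell_{i,n}}\le(1+o(1))\sqrt{\ell_i'}+\eta\sqrt{w(x_i)}\,|p_K(x_i)|.$$

Minkowski's inequality gives $d_n\le(1+o(1))(K+s)$.

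The total variation of $L_n-\Lambda_K$ is thus at most $3s+o(K)$. Since $\epsilon$ is arbitrary, it is $o(K)$. In particular $d_n/K\to1$.

It remains to compare $\Lambda_K$ with $K\zeta_n$, as in [14]. On the functions on the design with norm $|\cdot|_n$, let $M$ be multiplication by $x$. Let $\Pi$ be the projection onto polynomials of degree less than $K$. The $k$th moments of the two measures are $\operatorname{tr}(\Pi M^k\Pi)$ and $\operatorname{tr}((\Pi M\Pi)^k)$. Since $\|M\|\le1$ and $(1-\Pi)M\Pi$ has rank at most one, these differ by at most $2k$. Dividing by $K$ and using the density of polynomials completes the proof. □

### 7.5. Proof of Lemma 5.2

By Lemma 4.2, there is $B=(2\bar K_n)^{C\bar K_n}\ge2$ such that every comparison function $g$ at a time $t\le n$ satisfies

$$\|g'\|_\infty+\|qg\|_t\le B\|g\|_\infty,\qquad |\langle g,Pg\rangle_H|\le B\|P\|_\infty\|g\|_\infty^2\quad(\deg P\le4).\tag{7.4}$$

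We take $B_n$ to be a sufficiently large fixed power of $B$.

Write $g=g_t$, $G=G_t$ and $\{u,v\}=\{u_t,\hat x_t\}$; the sign of $g$ plays no role. By Proposition 4.1(a), $|g(x_t)|\ge2c_0G$ for a constant $c_0$. Put $r=c_0/B$. Then $|g|\ge c_0G$ at points of $\mathcal X$ within distance $r$ of $x_t$, and $I$ has length at most $r/20$. By (3.2),

$$cNG^2\le\|g\|_t^2\le2G,$$

which proves $G\le C/N$. Assume now that $N\ge B_n(1+\|\mu_t''\|_\infty)$.

*One of the two points is near $x_t$.* If both are farther than $r/10$ from $x_t$, then $|q|\ge(r/20)^2$ on $I$. The bound $\|qg\|_t\le BG$ then gives $N\le B^C$, which is impossible. Name the points so that $|u-x_t|\le r/10$.

*The other point is not near $u$.* Suppose $|u-v|\le r/4$, and define

$$P(x)=1-\frac{g(v)-g(u)}{g(v)(v-u)}\,(x-u).$$

Its slope is at most $1/r$ in absolute value, and $Pg$ takes the same value at $u$ and $v$. By (3.2) and (7.4),

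$$\sum_{i<t}\frac{P(x_i)g(x_i)^2}{\lambda(x_i)}\le B^CG^2.$$

We have $P\ge1/2$ when $|x-u|\le r/2$. Elsewhere on $\mathcal X$ we have $P\ge-2/r$ and $q^2\ge r^4/64$. Hence $P+B^Cq^2\ge1/2$ on $\mathcal X$. Together with (7.4), this gives $\sum_{i<t}g(x_i)^2\le B^CG^2$, and again $N\le B^C$. Therefore $|u-v|>r/4$, and $|x-v|\ge r/10$ on $I$.

*The point $u$ is very near an endpoint.* Let $u'\in\mathcal X$ with $0<s=|u'-u|\le r/8$, and let $\tilde g$ be the comparison function for $u',u$. We have $|(qg)(u')|\ge s(r/8)c_0G$ and $(qg)(u)=0$. Testing (3.2) with $qg$ gives $\|\tilde g\|_t\ge s/B^C$. On the other hand, by (7.4),

$$\|\tilde g\|_t^2=\tilde g(u')-\tilde g(u)\le sB\|\tilde g\|_\infty.$$

It follows that

$$\|\tilde g\|_\infty\ge s/B^C.\tag{7.5}$$

Take $s=B^{C'}G$ for a large constant $C'$, chosen before $B_n$. Since $G\le C/N$, the hypothesis on $N$ gives $s\le r/8$ and $\|\mu_t''\|_\infty s^2\le G$. If both $u-s$ and $u+s$ belong to $\mathcal X$, one of them, say $u'$, satisfies

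$$\Delta_t(u')\le\Delta_t(u)+\|\mu_t''\|_\infty s^2\le\Delta_t(u_t)+G.$$

Proposition 4.1(b) and the triangle inequality then give $\|\tilde g\|_\infty\le CG$. For large $C'$ this contradicts (7.5). So $u$ is within $s$ of an endpoint, and by symmetry we may assume $u+1\le s$.

*The samples in $I$ are near that endpoint.* Apply (3.2) and (7.4) to $h=(x-u)(x-v)^2g$, and write $x-u=(x+1)-(u+1)$. This gives

$$\sum_{i<t}\frac{(x_i+1)(x_i-v)^2g(x_i)^2}{\lambda(x_i)}\le B^CG^2+4s\|g\|_t^2\le B^CG^2.$$

Every term is nonnegative, and each term with $x_i\in I$ is at least $\rho(x_i)G^2/B^C$. □

### 7.6. Proof of Lemma 5.3

Apart from its endpoint, an end cell $A$ of generation $j\ge1$ is covered by one subcell of each generation $k>j$, on which $2^{1-k}\le\rho\le2^{2-k}$. Assumption 5.1 and $|y|\le1+y^2$ therefore give

$$\sum_{i<n,\ x_i\in A}\rho(x_i)|y_i|\le C\Big(1+\sum_{i<n,\ x_i\in A}\rho(x_i)\Big).\tag{7.6}$$

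Fix $t\le n$. Subtracting $a_t$ from the observations only changes the constants, so take $a_t=0$. Let $\bar y_\pm$ be the averages of the $y_i$ with $i<t$ in the two end cells, with weights $1/\lambda(x_i)$. Use zero for an empty cell. Assumption 5.1 gives $|\bar y_\pm|\le C\sqrt j$.

Let $h_0$ be $e^{-\alpha x^2}$ times a linear function, with $h_0(\pm1)=\bar y_\pm$. Then $\|h_0\|_H\le C\sqrt j$. Put $h=\mu_t-h_0$. The minimizing property of $\mu_t$ gives

$$\|\mu_t\|_H^2\le\|h_0\|_H^2+\sum_{i<t}\frac{2(y_i-h_0(x_i))h(x_i)-h(x_i)^2}{\lambda(x_i)}.$$

Outside the end cells, each numerator is at most $(y_i-h_0(x_i))^2$. These terms total at most $Cj(N'+2^j)$.

In an end cell the weighted sum of $y_i-\bar y_\pm$ is zero. The contribution of that cell is thus at most

$$2\sum\frac{(y_i-\bar y_\pm)(h(x_i)-h(\pm1))+(h_0(\pm1)-h_0(x_i))h(x_i)}{\lambda(x_i)}\le C\sqrt j\,(1+D)\|h\|_H,$$

by (7.6) and the derivative bounds of Section 3.1. Solving the resulting quadratic inequality gives $\|\mu_t\|_H\le C\sqrt j\,(2^{j/2}+\sqrt{N'}+D)$, which implies the lemma. □

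### 7.7. The Noise Term in Theorem 5.7

Let $A_\pm$ be the end cells of generation $j\ge2$, and define

$$R_jh=h-h(-1)\mathbf 1_{A_-}-h(1)\mathbf 1_{A_+}.$$

With $\|h\|_{C^1}=\|h\|_\infty+\|h'\|_\infty$, we have $|R_jh|\le2^j\rho\,\|h\|_{C^1}$ on $\mathcal X$.

Consider the entire functions that are real on $\mathcal X$ and bounded by one on $|z|\le3$. Truncating their Taylor series and rounding the coefficients gives an $8^{-j}$-net $\mathcal N_j$ for them in $C^1$, with $\log|\mathcal N_j|\le Cj^2$.

For $\tilde h\in\mathcal N_j$, apply the maximal inequality to the exponential supermartingale from (5.5), with coefficients $\pm j^3R_j\tilde h(x_i)$. A union bound and the Borel–Cantelli lemma show that, almost surely, for all large $j$, all $n$ and all $\tilde h\in\mathcal N_j$,

$$\Big|\sum_{i<n}\varepsilon_iR_j\tilde h(x_i)\Big|\le\frac{v_0j^3}2\sum_{i<n}R_j\tilde h(x_i)^2+\frac Cj.\tag{7.7}$$

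Fix a sample path on which (5.6) and (7.7) hold, and on which $(\varepsilon_n)$ satisfies Assumption 5.1. Constants may now depend on the path.

By Proposition 5.4 and Lemma 4.4, we can choose $j=j(n)\to\infty$ with $1+D_n\le2^j$ and $j=O(K^2)$. By (5.1), $j^3\sigma_n\to0$. Let $h=\Sigma_n(x,\cdot)$, so that $\|h\|_n\le\sigma_n$. All bounds below are uniform in $x$.

Since $|R_jh|\le C\sigma_n\rho$ on the end cells,

$$\sum_{i<n}R_jh(x_i)^2\le C\sigma_n^2(1+2^{1-j}D_n)\le C\sigma_n^2.\tag{7.8}$$

For large $n$, there is $\tilde h\in\mathcal N_j$ with $|R_j(h-\tilde h)|\le4^{-j}\rho$. Applied to the noise and the two cells of generation one, (7.6) gives $\sum_{i<n}\rho(x_i)|\varepsilon_i|\le C2^j$. Hence (7.7) yields

$$\Big|\sum_{i<n}\varepsilon_iR_jh(x_i)\Big|\le Cj^3(\sigma_n^2+8^{-j})+\frac Cj+C2^{-j}\to0.$$

Two endpoint terms remain, and by symmetry it suffices to treat the left one. Let $N=N_n(A_-)$, which we may assume positive. From (7.8) and $\|h\|_n\le\sigma_n$ we get $\sqrt N\,|h(-1)|\le C\sigma_n$.

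For a second bound, put $\chi(z)=(1-z)e^{-\alpha z^2}$. The identity $\langle h,\chi\rangle_n=\chi(x)$ gives $|\sum_{i<n}h(x_i)\chi(x_i)|\le C$. Off $A_-$ we have $|\chi|\le2^j\rho$. On $A_-$, the function $h\chi$ differs from its value at $-1$ by at most $C\rho$. Therefore $N|h(-1)|\le C(1+2^jD_n)\le C4^j$.

Combining the two bounds with (5.6) gives

$$\Big|h(-1)\sum_{i<n,\ x_i\in A_-}\varepsilon_i\Big|\le C\min\Big(\sigma_n,\frac{4^j}{\sqrt N}\Big)\sqrt{j+\log(N+2)}.$$

If $N\le32^j$, the right side is at most $C\sigma_n\sqrt j$. If $N>32^j$, it is at most $CN^{-1/10}\sqrt{\log N}$. In either case it tends to zero as $n\to\infty$. □
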